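# A square-root threshold for the Cucker-Smale model with attractive-repulsive interaction and power-law influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much repulsion a Cucker-Smale flock can withstand when its interaction alternates in time between attraction and repulsion. Continelli and Pignotti proved flocking under conditions that keep the repulsive time $B(t)$, accumulated up to time $t$, bounded. For the influence function $K(1+r^2)^{-\beta/2}$ with $0<\beta<1$, and for any fixed number $N\ge3$ of agents, we show that the critical order of $B(t)$ is $\sqrt t$. All solutions flock if $\limsup B(t)/\sqrt t$ lies below a positive constant depending on $K,\beta,N$. On the other hand, we construct a switching law with $B(t)=O(\sqrt t)$ and a solution whose position and velocity diameters are both unbounded. For $\beta=1$ the construction gives $B(t)=O(\sqrt{t/\ln t})$, so the flocking result does not extend to that exponent.

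## 1 Introduction

The Cucker-Smale model [7] is one of the basic multiagent descriptions of collective motion. Each agent adjusts its velocity to those of the others, with a strength that depends on their distance. If this strength decays like $r^{-\beta}$ with $\beta\le1$, a flock forms from every initial state [7, 12].

Much work has been devoted to the robustness of this conclusion. Flocking persists under temporary communication failures [1, 2, 4], even when the amount of communication decays in time at a suitable rate [5]. In these models the velocity diameter cannot increase. Repulsion removes this monotonicity. For linear first-order dynamics with random attractive and repulsive links, thresholds on the strength of the repulsion were found in [14].

The work closest to ours is [6], where Continelli and Pignotti let the whole interaction change sign on a sequence of *bad* time intervals. Their flocking theorem [6, Theorem 6.1] covers all positive, bounded, continuous influence functions with $\int_0^\infty\min_{[0,r]}\psi\,dr=\infty$. Besides restrictions on the lengths of the individual intervals, it assumes a summability condition which forces the total length of the bad intervals to be finite.

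Our purpose is to find how far this finiteness can be relaxed for influence functions with a power-law tail, $0<\beta<1$. Let $B(t)$ be the time spent in bad intervals before $t$. We prove that flocking holds whenever $B(t)$ is eventually below a small multiple of $\sqrt t$. For the classical influence function and every $N\ge3$, we then construct a non-flocking solution with $B(t)=O(\sqrt t)$. Thus repulsion on a set of times of density zero can destroy the flock. The critical exponent depends neither on $\beta\in(0,1)$, nor on $N\ge 3$, nor on the dimension. Two agents, in contrast, tolerate repulsion of any upper density below $1/2$.

The square root has the following explanation. A repulsive time $B$ can spread the agents over a distance $B^{1/\beta}$, where the alignment rate is about $1/B$. Attraction for a time $t$ then reduces the velocities by a factor of about $e^{-t/B}$. If two agents have been left close to each other, their mutual repulsion acts at a rate of order one and recovers this loss in a time $t/B$. This is comparable to $B$ when $B\approx\sqrt t$. In our example a middle group of agents travels back and forth between two outer agents, and stops each time next to one of them. The main difficulty in the flocking theorem is to show that no switching law spreads the agents further than a multiple of $B^{1/\beta}$.

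Several of our tools come from elsewhere. The maximum over partitions in Section 3 adapts to velocity space the function introduced by Graf in $N$-body scattering [10, 8], and we analyze it with the point-transfer rule of cluster analysis [13]. Higher powers of the velocity differences and the nearly straight relative motion of pairs were exploited, for a different purpose, in [9]. Deducing flocking from an a priori growth bound on the positions is a familiar step, see e.g. [5]. The example uses the known first integrals of the model on the line [11]. Exponentially small residual velocities also drive Chazelle's lower bound for a discrete flocking model [3].

In Section 2 we introduce the model and state the results. Section 3 contains the preliminary estimates, and Section 4 the proof of the diameter bounds and of flocking. In Section 5 we study a particular case, that of three groups of agents on a line. We use it in Section 6 to build the non-flocking solution.

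## 2 The Cucker-Smale model with attractive-repulsive interaction and power-law influence

Let $x_i(t),v_i(t)\in\mathbb R^d$, $i=1,\dots,N$, be the positions and velocities of $N\ge2$ agents. We write $x_{ij}=x_i-x_j$, and likewise for other quantities. The model is
$$\dot x_i=v_i,\qquad \dot v_i=\alpha(t)\sum_{j\ne i}a_{ij}(t)(v_j-v_i),\qquad a_{ij}(t):=\frac{\psi(|x_{ij}(t)|)}{N-1}.\tag{2.1}$$
(The displayed system in [6, Section 6] has $x_j-x_i$ in place of $v_j-v_i$, but the proofs there concern (2.1).) The weight function is
$$\alpha=1\ \text{ on }[t_{2n},t_{2n+1}),\qquad \alpha=-1\ \text{ on }[t_{2n+1},t_{2n+2}),\qquad n\ge0,\tag{2.2}$$
where $0=t_0\le t_1\le\cdots$ and $t_n\to\infty$. We set
$$\mathcal B:=\{t\ge0:\alpha(t)=-1\},\qquad B(t):=|\mathcal B\cap[0,t]|.$$
We assume that $\psi\in C^1([0,\infty))$ and that, for some $\kappa\ge1$ and $\beta>0$,
$$\kappa^{-1}(1+r)^{-\beta}\le\psi(r)\le\kappa(1+r)^{-\beta},\qquad|\psi'(r)|\le\kappa(1+r)^{-\beta-1}.\tag{2.3}$$
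The main example is the classical influence function
$$\psi(r)=K(1+r^2)^{-\beta/2},\qquad K>0.\tag{2.4}$$
Solutions are unique and global, because the vector field is locally Lipschitz and grows at most linearly. Their diameters are
$$d_X(t):=\max_{i,j}|x_{ij}(t)|,\qquad d_V(t):=\max_{i,j}|v_{ij}(t)|.$$

**Definition 2.1.** A solution exhibits *asymptotic flocking* if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.

Our first result holds for every weight function.

**Theorem 2.1.** *Assume (2.3) with $0<\beta<1$, and set*
$$\Lambda(t):=1+d_X(0)^\beta+d_V(0)^{\beta/(1-\beta)}+B(t).$$
*There are $c,C>0$, depending only on $\beta,\kappa,N$, such that every solution of (2.1) satisfies, for all $t\ge0$,*
$$d_X(t)\le C\Lambda(t)^{1/\beta},\qquad d_V(t)\le C\Lambda(t)^{(1-\beta)/\beta},\tag{2.5}$$
$$d_V(t)\le C\,d_V(0)\exp\Big(CB(t)-\frac{ct}{\Lambda(t)}\Big).\tag{2.6}$$

The next two theorems identify the threshold.

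**Theorem 2.2.** *Assume (2.3) with $0<\beta<1$. There is $\varepsilon_0=\varepsilon_0(\beta,\kappa,N)>0$ such that, if*
$$\limsup_{t\to\infty}\frac{B(t)}{\sqrt t}<\varepsilon_0,\tag{2.7}$$
*then every solution of (2.1) exhibits asymptotic flocking.*

**Theorem 2.3.** *Let $N\ge3$, $d\ge1$, and let $\psi$ be given by (2.4) with $0<\beta\le1$. There are a weight function (2.2) and a solution of (2.1) such that, as $t\to\infty$,*
$$B(t)=O(\sqrt t)\ \text{ if }\beta<1,\qquad B(t)=O\big(\sqrt{t/\ln t}\,\big)\ \text{ if }\beta=1,$$
*and*
$$\limsup_{t\to\infty}d_X(t)=\limsup_{t\to\infty}d_V(t)=+\infty.$$

When the total repulsive time is finite, we also obtain the order of the worst alignment time.

**Corollary 2.4.** *Let $N\ge3$ and let $\psi$ be given by (2.4) with $0<\beta<1$. For fixed initial data, let $T^*(b)$ be the supremum of the times at which $d_V\ge1$, over all weight functions with $|\mathcal B|\le b$ (with $\sup\emptyset=0$). Then $T^*(b)=O(b^2)$ as $b\to\infty$. There are initial data and $c>0$ for which $T^*(b)\ge cb^2$ for all large $b$.*

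**Remark 2.5.** Theorem 2.3 needs three agents. For $N=2$ and $\psi$ as in (2.4) with $\beta<1$, all solutions flock as soon as $\limsup B(t)/t<1/2$.

Indeed, in this case $\int_0^t\alpha\ge\delta t-C$ for some $\delta>0$. Moreover $v_{12}(t)=e^{-2I(t)}v_{12}(0)$, where $I(t)=\int_0^t\alpha\phi$ and $\phi=\psi(|x_{12}|)$. Since $x_{12}$ moves monotonically along a line, $\phi$ is eventually monotone. If its limit is positive, $I$ grows linearly. Otherwise $\phi$ is eventually nonincreasing, and an integration by parts gives $I(t)\ge\delta\int_0^t\phi-C$. Then $v_{12}$ is bounded, so $\phi(t)\ge c(1+t)^{-\beta}$ and $I(t)\ge ct^{1-\beta}-C$. In both cases $v_{12}$ is integrable and tends to zero.

**Remark 2.6.** The class (2.3) is narrower than the one in [6], and our constants depend on $N$. We determine neither the best constant in (2.7) nor the threshold for $\beta=1$. Also, Theorems 2.2 and 2.3 put no restriction on the lengths of the individual intervals, and the example uses long bad intervals. It does not decide what happens if the restrictions of [6] on these lengths are kept.

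## 3 Preliminaries

In this section and the next we assume (2.3) with $0<\beta<1$. The positive constants $c,C$ may change from line to line. They depend only on $\beta,\kappa,N$ and on an exponent $p\ge2$, which will be fixed in terms of $\beta$.

By Galilean invariance we may assume $\sum_ix_i=\sum_iv_i=0$. The Euclidean norms $|x|,|v|$ in $(\mathbb R^d)^N$ are then comparable to $d_X,d_V$. We set
$$D_p:=\sum_{i<j}a_{ij}|v_{ij}|^p,\qquad E_p(T):=\max_{[0,T]}|v|^p+\int_0^TD_p\,dt.$$
For every $y\in(\mathbb R^d)^N$, the symmetry of $a_{ij}$ gives
$$\langle y,\dot v\rangle=-\alpha\sum_{i<j}a_{ij}\langle y_{ij},v_{ij}\rangle.\tag{3.1}$$
In particular,
$$\frac d{dt}|v|^2=-2\alpha D_2,\qquad c(1+d_X)^{-\beta}|v|^2\le D_2\le C|v|^2.\tag{3.2}$$
We will use the following standard fact: at almost every time, the derivative of a maximum of finitely many locally Lipschitz functions equals the derivative of each function attaining the maximum.

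Our first goal is an analogue of (3.2) with $D_p$ in place of $D_2$. Given a partition $P$ of $\{1,\dots,N\}$, let $v_i^P$ be the mean velocity of the block containing $i$. For $\rho>0$ define
$$\Gamma_\rho(v):=\max_P\big(|v^P|^2-\rho^2(\#P-1)\big).$$
We have $|v^P|\le|v|$, with equality for the partition into singletons, while $v^P=0$ for the partition with one block. Hence
$$(|v|^2-N\rho^2)_+\le\Gamma_\rho(v)\le|v|^2\,\mathbf 1_{\{\rho<|v|\}}.\tag{3.3}$$

**Lemma 3.1.** *Let $P$ attain the maximum in $\Gamma_\rho(v)$. If $i,j$ lie in the same block, then $|v_{ij}|\le2\rho$. If they lie in different blocks, then*
$$|v_{ij}|\ge c\rho,\qquad c|v_{ij}|^2\le\langle v^P_{ij},v_{ij}\rangle\le C|v_{ij}|^2.$$

*Proof.* Since $|v^P|^2=|v|^2-|v-v^P|^2$, the partition $P$ minimizes $|v-v^P|^2+\rho^2\#P$. Merging two blocks with $k$ and $l$ elements and means $y,y'$ raises $|v-v^P|^2$ by $\frac{kl}{k+l}|y-y'|^2$. Consequently, detaching $i$ from a block with $k\ge2$ elements and mean $y$ lowers it by $\frac k{k-1}|v_i-y|^2$. Minimality gives $|v_i-v_i^P|\le\rho$, and the first claim follows.

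Now let $i,j$ lie in different blocks, with means $y,y'$, and set $\delta=y-y'=v^P_{ij}$. Merging these blocks does not improve $P$, so $N|\delta|^2\ge\rho^2$. Neither does moving $i$ to the block of $j$, so
$$|v_i-y|^2\le\Big(1-\frac1N\Big)|v_i-y'|^2.$$
This inequality is trivially true also when $i$ is alone in its block. It implies $|v_i-y'|\ge|\delta|/2$, and therefore
$$|v_i-y'|^2-|v_i-y|^2\ge\frac{|\delta|^2}{4N}.$$
Adding the corresponding inequality for $j$, we find $\langle\delta,v_{ij}\rangle\ge|\delta|^2/(4N)$. Thus
$$\frac{|\delta|}{4N}\le|v_{ij}|\le|\delta|+2\rho\le(1+2\sqrt N)|\delta|,$$
and the remaining claims follow. ∎

**Lemma 3.2.** *For $p\ge2$ and $T\ge0$,*
$$E_p(T)\le C|v(0)|^p+C\int_{\mathcal B\cap[0,T]}D_p\,dt.$$

*Proof.* For $p=2$ this follows from (3.2). Let $p>2$. By (3.1), at almost every time,
$$\frac d{dt}\Gamma_\rho(v)=2\langle v^P,\dot v\rangle=-2\alpha\sum_{i<j}a_{ij}\langle v^P_{ij},v_{ij}\rangle,$$
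where $P$ is a maximizing partition. Pairs in the same block do not contribute. Lemma 3.1 then gives, for $t\le T$,
$$\Gamma_\rho(v(t))+c\int_{[0,t]\setminus\mathcal B}\sum_{i<j}a_{ij}|v_{ij}|^2\mathbf 1_{\{|v_{ij}|>2\rho\}}\le\Gamma_\rho(v(0))+C\int_{[0,t]\cap\mathcal B}\sum_{i<j}a_{ij}|v_{ij}|^2\mathbf 1_{\{|v_{ij}|\ge c\rho\}}.$$
We multiply by $\rho^{p-3}$ and integrate over $\rho>0$. By (3.3),
$$|v(t)|^p+\int_{[0,t]\setminus\mathcal B}D_p\le C|v(0)|^p+C\int_{[0,t]\cap\mathcal B}D_p,$$
which implies the claim. ∎

Next we show that $\int D_p$ controls every change of velocity, whatever the sign of $\alpha$.

**Lemma 3.3.** *For $p\ge2$, every compact interval $J\subset[0,\infty)$, all $s,t\in J$ and all $i$,*
$$|v_i(t)-v_i(s)|^p\le C\int_JD_p.$$

*Proof.* Fix a unit vector $\omega$ and a number $\eta>0$ with $\eta^p\ge\int_JD_p$. Let $u_i=\langle v_i,\omega\rangle$, and let $S_k(t)$ be the sum of the $k$ largest numbers among the $u_i(t)$, with $S_0=0$. Fix $\bar t\in J$ and set
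$$b_k:=S_k(\bar t)+\eta k(N-k),\qquad H(t):=\max_{I\subset\{1,\dots,N\}}\Big(\sum_{i\in I}u_i(t)-b_{\#I}\Big).$$
Then $H(\bar t)=0$. Let $I$ attain the maximum, let $k=\#I$, and let $i\in I$, $j\notin I$. Comparing $I$ with $I\setminus\{i\}$ and with $I\cup\{j\}$, and using that $S_k$ is concave in $k$, we get
$$u_i-u_j\ge2b_k-b_{k-1}-b_{k+1}\ge2\eta.$$
The interactions inside $I$ cancel in $\sum_{i\in I}\dot u_i$. Therefore, almost everywhere,
$$|\dot H|\le\sum_{i\in I,\,j\notin I}a_{ij}|v_{ij}|\le\eta^{1-p}D_p.$$
It follows that $H\le\eta$ on $J$, so $S_k(t)-S_k(\bar t)\le N^2\eta$.

Since $t,\bar t\in J$ are arbitrary, the $k$-th largest value $S_k-S_{k-1}$ stays within $2N^2\eta$ of its value at time $s$. The interval $u_i(J)$ is thus covered by $N$ intervals of length $4N^2\eta$. Hence $|u_i(t)-u_i(s)|\le4N^3\eta$ for all admissible $\omega$ and $\eta$. ∎

We now introduce
$$q:=\frac\beta{1-\beta},\qquad\mu_{ij}:=\frac{|v_{ij}|}{(1+|x_{ij}|)^{1-\beta}}.$$
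By (2.3),
$$c\,\mu_{ij}^q\le a_{ij}|v_{ij}|^q\le C\mu_{ij}^q.\tag{3.4}$$
A large value of $\mu_{ij}$ describes a close and fast encounter. Such encounters account for only a small part of $E_p$.

**Lemma 3.4.** *For $p\ge2$, $M\ge1$, $T\ge0$ and $i\ne j$,*
$$\int_0^Ta_{ij}|v_{ij}|^p\,\mathbf 1_{\{\mu_{ij}>M\}}\,dt\le\frac CM\,E_p(T).$$

*Proof.* The integrand vanishes where $|v_{ij}|<1$. We cover the other times in $[0,T]$ by intervals $J=[s,s']$ as follows. Let $s$ be the first time with $\rho:=|v_{ij}(s)|\ge1$. Let $s'$ be the first later time with $|v_{ij}(s')-v_{ij}(s)|=\rho/2$, or $s'=T$ if there is none. Then repeat from $s'$. The procedure is finite because $v$ is Lipschitz on $[0,T]$.

On $J$ we have $|v_{ij}|\le2\rho$. The function $\xi=\langle x_{ij},v_{ij}(s)\rangle/\rho$ satisfies $\dot\xi\ge\rho/2$ and $|\xi|\le|x_{ij}|$ there. If $\mu_{ij}>M$, then $|\xi|^{1-\beta}\le2\rho/M$. Changing variables, we obtain
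$$\int_Ja_{ij}|v_{ij}|^p\mathbf 1_{\{\mu_{ij}>M\}}\,dt\le C\rho^{p-1}\int_{|\xi|^{1-\beta}\le2\rho/M}|\xi|^{-\beta}\,d\xi\le\frac CM\rho^p.$$
For every interval except possibly the last, Lemma 3.3 gives $\rho^p\le C\int_JD_p$. For the last one, $\rho\le2\max_{[0,T]}|v|$. Summing over the intervals concludes the proof. ∎

From now on we fix $p:=\max\{2,q\}$. Given $T\ge0$, we write
$$\ell:=\Lambda(T)^{1/\beta},\qquad R:=\ell+\max_{[0,T]}d_X.$$
Thus $\ell\ge1$, $d_X(0)\le\ell$, $d_V(0)\le\ell^{1-\beta}$ and $B(T)\le\ell^\beta$.

**Proposition 3.5.** *We have $E_p(T)\le C\ell^{p(1-\beta)}$. In particular, $|v|\le C\ell^{1-\beta}$ on $[0,T]$.*

*Proof.* Write $E=E_p(T)$. Where $\mu_{ij}\le M$, (3.4) gives $a_{ij}|v_{ij}|^p\le CM^qE^{1-q/p}$. By Lemmas 3.2 and 3.4,
$$E\le C|v(0)|^p+\frac CME+CM^qE^{1-q/p}B(T).$$
We fix $M$ so large that the second term can be absorbed into the left-hand side. Using Young's inequality if $p>q$, we get $E\le C|v(0)|^p+CB(T)^{p/q}\le C\ell^{p(1-\beta)}$. ∎

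**Proposition 3.6.** *We have*
$$\int_0^T|v|^2\,dt\le CR^\beta\ell^{2-2\beta}.$$

*Proof.* *Case I: $q\le2$.* Then $p=2$, and the claim follows from (3.2) and Proposition 3.5.

*Case II: $q>2$.* Then $p=q$, and Proposition 3.5 gives $\int_0^TD_q\le C\ell^\beta$. Define $(\mathcal Ly)_i=\sum_{j\ne i}a_{ij}y_{ij}$, so that $\dot v=-\alpha\mathcal Lv$. On the vectors with zero sum, $\mathcal L$ is symmetric and $\mathcal L\ge c(1+d_X)^{-\beta}$. Set
$$y:=\mathcal L^{-1}v,\qquad Q:=\langle y,v\rangle\ge0.$$

We first recall the bound on the currents in an electrical network,
$$a_{ij}|y_{ij}|\le\sqrt N\,|v|.\tag{3.5}$$
To prove it when $y_{ij}\ne0$, let $\omega=y_{ij}/|y_{ij}|$ and $I=\{k:\langle y_k,\omega\rangle\ge\langle y_i,\omega\rangle\}$. Then
$$\sum_{k\in I}\langle v_k,\omega\rangle=\sum_{k\in I,\,l\notin I}a_{kl}\langle y_{kl},\omega\rangle\ge a_{ij}|y_{ij}|,$$
which gives (3.5).

By (2.3) and (3.5), $|\dot a_{ij}|\,|y_{ij}|^2\le C\mu_{ij}|v|^2$. Since $q>1$, Young's inequality and (3.4) yield, almost everywhere,
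$$\dot Q=-2\alpha|v|^2-\sum_{i<j}\dot a_{ij}|y_{ij}|^2\le(1-2\alpha+CD_q)|v|^2=-|v|^2+(4\cdot\mathbf 1_{\mathcal B}+CD_q)|v|^2.$$
Moreover $Q(0)\le C\ell^\beta\ell^{2-2\beta}$. Integrating, we find
$$\int_0^T|v|^2\le Q(0)+C\ell^{2-2\beta}\Big(B(T)+\int_0^TD_q\Big)\le C\ell^\beta\ell^{2-2\beta}.$$
Since $\ell\le R$, the proof is complete. ∎

## 4 Proof of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Fix $T\ge0$. The velocity bound in (2.5) is contained in Proposition 3.5. For the positions we use a virial identity. Let
$$U:=\frac1{N-1}\sum_{i<j}\int_0^{|x_{ij}|}r\psi(r)\,dr,\qquad\text{so that}\qquad\dot U=\sum_{i<j}a_{ij}\langle x_{ij},v_{ij}\rangle.$$
By (3.1), $\langle x,\dot v\rangle=-\alpha\dot U$. Hence
$$\frac d{dt}\big(U+\langle x,v\rangle\big)=|v|^2+2\cdot\mathbf 1_{\mathcal B}\,\dot U.$$
On $[0,T]$ we have $|\dot U|\le CR^{1-\beta}\ell^{1-\beta}$ and $|\langle x,v\rangle|\le CR\ell^{1-\beta}$. Also, $U(0)\le C\ell^{2-\beta}$. Using Proposition 3.6 and $\ell\le R$, we obtain for $t\le T$
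$$U(t)\le C\big(\ell^{2-\beta}+R\ell^{1-\beta}+R^\beta\ell^{2-2\beta}+R^{1-\beta}\ell\big)\le CR\ell^{1-\beta}.$$
If $R\ge2\ell$, there is $t\le T$ with $d_X(t)\ge R/2\ge1$, and then $U(t)\ge cR^{2-\beta}$. So $R\le C\ell$ in all cases, and (2.5) is proved.

Finally, (3.2), (2.5) and $\Lambda\ge1$ give, on $[0,T]$,
$$\frac d{dt}|v|^2\le\Big(C\,\mathbf 1_{\mathcal B}-\frac c{\Lambda(T)}\Big)|v|^2.$$
Gronwall's inequality yields (2.6) at time $T$. ∎

*Proof of Theorem 2.2.* Let $c,C$ be the constants in (2.6), and choose $\varepsilon_0>0$ with $C\varepsilon_0-c/(2\varepsilon_0)\le-1$. Under (2.7), for all large $t$ we have $B(t)\le\varepsilon_0\sqrt t$ and $\Lambda(t)\le2\varepsilon_0\sqrt t$. For these times,
$$d_V(t)\le C\,d_V(0)\,e^{-\sqrt t}.$$
Thus $d_V$ tends to zero and is integrable, so $d_X$ is bounded. ∎

## 5 A particular case: three groups on a line

Let $N\ge3$ and let $\psi$ be given by (2.4) with $0<\beta\le1$. Rescaling time, we may assume $K=N-1$. In the rest of the paper $\psi$ denotes the even function $(1+r^2)^{-\beta/2}$ on $\mathbb R$, so that $a_{ij}=\psi(|x_{ij}|)$. The letter $R$ now denotes a large parameter. All constants, and the meaning of "large", depend only on $\beta$ and $N$. We set
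$$\Psi(r):=\int_0^r\psi,\qquad h(R):=\frac R{\Psi(R)},\qquad T_R:=R^\beta h(R).$$
As $R\to\infty$, $h(R)$ is comparable to $R^\beta$ if $\beta<1$, and to $R/\ln R$ if $\beta=1$. In both cases
$$\ln R=o(h(R)),\qquad h(R)\le CR^\beta,\qquad\int_2^R\frac{dr}{\Psi(r)}\le Ch(R),\qquad\frac{\Psi(kR)}{\Psi(R)}\to k^{1-\beta}\quad(k>0).$$

We place all agents on a line, with velocities along that line, and give the same initial data to agents $2,\dots,N-1$. These agents then move together. Let
$$g_1:=x_2-x_1,\qquad g_2:=x_N-x_2,\qquad w:=\dot g,\qquad m:=N-1,$$
and write $\psi_1=\psi(g_1)$, $\psi_2=\psi(g_2)$, $\psi_3=\psi(g_1+g_2)$. System (2.1) becomes
$$\begin{aligned}\dot w_1&=-\alpha\big[(m\psi_1+\psi_3)w_1-(\psi_2-\psi_3)w_2\big],\\ \dot w_2&=-\alpha\big[(m\psi_2+\psi_3)w_2-(\psi_1-\psi_3)w_1\big].\end{aligned}\tag{5.1}$$
Exchanging the indices $1$ and $2$ maps a solution to another solution, its *mirror image*. Note that $\psi_1,\psi_2>\psi_3$ when $g_1,g_2>0$. The sum $W:=w_1+w_2$ satisfies
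$$\dot W=-\alpha\big[(N-2)(\psi_1w_1+\psi_2w_2)+2\psi_3W\big].\tag{5.2}$$

Define $G=(G_1,G_2):\mathbb R^2\to\mathbb R^2$ by
$$G_1(g):=m\Psi(g_1)+\Psi(g_1+g_2)-\Psi(g_2),\qquad G_2(g_1,g_2):=G_1(g_2,g_1).$$
Then (5.1) says that
$$w+\alpha G(g)\ \text{ is constant on every interval where }\alpha\text{ is constant.}\tag{5.3}$$
The function $\Psi$ is odd, increasing, $1$-Lipschitz, and concave on $[0,\infty)$. Hence $G_k(g)$ has the sign of $g_k$, and
$$|G_k(g)|\le N|g_k|,\qquad|G_1(r,1)-N\Psi(r)|\le1\quad(r\in\mathbb R),\tag{5.4}$$
$$m\Psi(g_k)\le G_k(g)\le N\Psi(g_k)\quad\text{if }g_1,g_2\ge0.\tag{5.5}$$
Moreover, $G$ is a homeomorphism of $\mathbb R^2$. Indeed, with $\Theta(r)=\int_0^r\Psi$,
$$G=\frac1{N-2}\begin{pmatrix}m&-1\\-1&m\end{pmatrix}\nabla\Big[(N-2)\big(\Theta(g_1)+\Theta(g_2)\big)+\Theta(g_1+g_2)\Big],$$
and the function in square brackets is superlinear with positive definite Hessian.

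When one gap is of order one and the other is large, (5.1) has a fast and a slow component. The next lemma shows that the slow one forces the fast one, with a sign that does not depend on $\alpha$.

**Lemma 5.1.** *For large $R$ there is a smooth function $\sigma$ on $\Omega_R:=\{g:|g-(1,R)|\le1/2\}$, with $0<\sigma\le CR^{-\beta-1}$, having the following property. As long as $g\in\Omega_R$ and $|w_2|\le1$, the variable $z:=w_1-\sigma(g)w_2$ satisfies*
$$\dot z=-\alpha\lambda z+fw_2^2,\qquad\dot w_2=-\alpha(\nu w_2-\chi z),\tag{5.6}$$
*with time-dependent coefficients such that*
$$c\le\lambda,\chi\le C,\qquad|\nu|\le CR^{-\beta},\qquad f\ge cR^{-\beta-2}.$$

*Proof.* Let $\sigma(g)$ be the positive root of
$$F(g,\sigma):=(\psi_1-\psi_3)\sigma^2+m(\psi_1-\psi_2)\sigma-(\psi_2-\psi_3).$$
On $\Omega_R$ we have $\psi_1\ge c$, $\psi_2,\psi_3=O(R^{-\beta})$ and $0<\psi_2-\psi_3=O(R^{-\beta-1})$. So $\sigma=O(R^{-\beta-1})$, and $c\le\partial_\sigma F\le C$ at the root. There we also have
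$$\partial_{g_1}F=O(R^{-\beta-1}),\qquad\partial_{g_2}F=\psi'(g_1+g_2)-\psi'(g_2)+O(R^{-2\beta-2})\ge cR^{-\beta-2},$$
because $\psi''(r)\sim\beta(\beta+1)r^{-\beta-2}$. Thus $\partial_1\sigma=O(R^{-\beta-1})$ and $\partial_2\sigma\le-cR^{-\beta-2}$.

Set $\chi:=\psi_1-\psi_3$. From (5.1) and $F=0$ we get $\dot w_1-\sigma\dot w_2=-\alpha(m\psi_1+\psi_3+\chi\sigma)z$. Hence (5.6) holds with
$$\lambda=m\psi_1+\psi_3+\chi\sigma+\alpha w_2\partial_1\sigma,\qquad f=-\partial_2\sigma-\sigma\partial_1\sigma,\qquad\nu=m\psi_2+\psi_3-\chi\sigma.$$
The stated bounds follow. ∎

The construction alternates between two kinds of states.

**Definition 5.1.** A state $(g,w)$ is *$R$-aimed* if
$$g_1>g_2>0,\qquad w_2<0,\qquad w_1+w_2\ge1,\qquad w+G(g)=G(R,1).$$
It is *$(R,L)$-loaded* if
$$|g-(1,R)|+|w|\le R^{-2},\qquad w_2>0,\qquad z\ge e^{-Lh(R)}.$$

We begin with the intervals of attraction.

**Proposition 5.2.** *There is $L\ge1$ such that the following holds for large $R$. If the state at time $0$ is $R$-aimed and $\alpha=1$ on $[0,T_R]$, then the mirror image of the state at time $T_R$ is $(R,L)$-loaded.*

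*Proof.* We continue the solution with $\alpha=1$ for all $t\ge0$. By (5.3),
$$w=G(R,1)-G(g).\tag{5.7}$$
If $g_k=0$, then $\dot g_k=G_k(R,1)>0$. So both gaps remain positive.

*Step 1: monotonicity.* Let $[0,\bar t)$ be the maximal interval on which $w_2<0<W$. There $w_1>W>0$, so $g_1$ increases, $g_2$ decreases, and $\psi_2>\psi_1$. By (5.2), $\dot W\ge-N\psi_1W$.

If $\bar t<\infty$, it follows that $w_2(\bar t)=0$ and $w_1(\bar t)=W(\bar t)>0$. The off-diagonal coefficients in (5.1) are positive for $\alpha=1$. Hence after $\bar t$ we have $w_1,w_2\ge0$ and $\dot w_1\ge-N\psi_1w_1$. Since $W(0)\ge1$, in all cases
$$w_1(t)\ge\exp\Big(-N\int_0^t\psi_1\Big),\qquad t\ge0.\tag{5.8}$$

*Step 2: convergence.* The gap $g_1$ increases, while $g_2$ decreases before $\bar t$ and is nondecreasing afterwards. By (5.5) and (5.7), $m\Psi(g_k)\le G_k(R,1)$ whenever $w_k\ge0$. So $g$ is bounded and has a limit. By (5.7), $w=\dot g$ has a limit too, which must be zero. Since $G$ is injective, $g\to(R,1)$. In particular $g_1\le R$ and $g_2\le\max\{g_2(0),1\}\le R$.

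Estimate (3.2) is valid also for $\beta=1$. Together with $|w(0)|\le CR$, it gives $|w(t)|\le CR\exp(-cR^{-\beta}t)$. Therefore, for $t\ge T_R/2$,
$$|g(t)-(R,1)|+|w(t)|\le CR^{1+\beta}e^{-ch(R)}\le R^{-2}.\tag{5.9}$$

*Step 3: the slow component.* While $g_1\le R/2$, (5.4), (5.5) and (5.7) give
$$\dot g_1\ge N\big(\Psi(R)-\Psi(R/2)\big)-1\ge\tfrac32R\psi(R)-1\ge\tfrac13R\psi(R),$$
because $R\psi(R)\ge6/7$ for large $R$. Consequently,
$$\int_0^{T_R}\psi_1\,dt\le\frac{3\Psi(R)}{R\psi(R)}+\psi(R/2)\,T_R\le C\ln R+Ch(R).$$
By (5.8), there is a constant $C_1>0$ such that $w_1\ge e^{-C_1h(R)}$ on $[0,T_R]$.

*Step 4: the fast component.* We pass to the mirror image, for which $w_2\ge e^{-C_1h(R)}$. By (5.9), Lemma 5.1 applies on $[T_R/2,T_R]$, and $|z(T_R/2)|\le1$. We use variation of constants in (5.6) and keep the forcing term only on $[T_R-1,T_R]$. This gives
$$z(T_R)\ge-e^{-cT_R}+cR^{-\beta-2}e^{-2C_1h(R)}.$$
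Since $T_R/h(R)\to\infty$ and $\ln R=o(h(R))$, the right-hand side is at least $e^{-Lh(R)}$ for $L:=2C_1+1$ and large $R$. ∎

We fix this value of $L$ and turn to the intervals of repulsion.

**Proposition 5.3.** *There is $\theta>1$ such that the following holds for large $R$. If the state at time $0$ is $(R,L)$-loaded and $\alpha=-1$, then at some time $0<\tau\le Ch(R)$ the state is $R'$-aimed, with*
$$R'\ge\theta R,\qquad|w_2(\tau)|\ge\Psi(R).$$

*Proof.* By (5.3) and (5.4), at all times
$$w_1=G_1(g)+O(1),\qquad w_2=G_2(g)-N\Psi(R)+O(1).\tag{5.10}$$

*Step 1: the fast component takes over.* Let $c_1>0$ be the lower bound for $\lambda$ in Lemma 5.1, and set $t^*:=(L+1)h(R)/c_1$. Let $t'$ be the first time at which $t=t^*$, or $g\in\partial\Omega_R$, or $w_2\in\{0,1\}$. On $[0,t']$, (5.6) gives
$$z(t)\ge e^{c_1t-Lh(R)},\qquad\frac d{dt}\Big(w_2+\int_0^t\chi z\Big)=\nu w_2\le CR^{-\beta}w_2.$$
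Since $R^{-\beta}t^*\le C$, Gronwall's inequality yields
$$w_2(t)+\int_0^tz\le CR^{-2},\qquad t\le t'.\tag{5.11}$$
Hence $\int_0^{t'}|w|\le CR^{-2}(1+t^*)\le C/R$. So neither $g\in\partial\Omega_R$ nor $w_2=1$ occurs at $t'$. If $t'=t^*$, then $\int_0^{t'}z\ge(e^{h(R)}-1)/c_1$, which contradicts (5.11). We conclude that
$$t'\le Ch(R),\qquad w_2(t')=0,\qquad w_1(t')\ge e^{-Lh(R)},\qquad g(t')=(1,R)+O(1/R).$$

*Step 2: the middle group crosses the large gap.* Let $t''\in(t',\infty]$ be the first zero of $g_2$. While both gaps are positive, (5.1) is a linear system for $(w_1,-w_2)$ with positive coefficients. So $w_1$ and $-w_2$ are positive and increasing on $(t',t'')$. In particular, $g_1$ increases and $g_2$ decreases. We split this interval into at most three parts.

- While $g_1\le2$, we have $\dot w_1\ge cw_1$. By the lower bound on $w_1(t')$, this part lasts at most $Ch(R)$.
- Integrating $\dot w_1\ge m\psi_1\dot g_1$ from $t'$ gives $w_1\ge m(\Psi(g_1)-\Psi(3/2))$. So $\dot g_1\ge c\Psi(g_1)$ while $2\le g_1\le R$. This part lasts at most $C\int_2^Rdr/\Psi(r)\le Ch(R)$.
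- While $g_1\ge R$, concavity and $g_2\le R+1$ give $G_2(g)\le m\Psi(R+1)+\Psi(2R+1)-\Psi(R)$. By (5.10), $w_2\le-(2-2^{1-\beta}+o(1))\Psi(R)$. So this part, too, lasts at most $Ch(R)$.

Thus $t''\le Ch(R)$.

*Step 3: the switching time.* Consider the continuous curve
$$\gamma(t):=G^{-1}\big(w(t)+G(g(t))\big).$$
By (5.10),
$$G_1(\gamma)=2w_1+O(1),\qquad G_2(\gamma)=2w_2+N\Psi(R)+O(1).$$
At time $t'$ we have $G_2(\gamma)>N$, so $\gamma_2>1$ by (5.4). At time $t''$ we have $G_2(g)=0$ and $w_2<0$, so $\gamma_2<0$. Hence there is $\tau\in(t',t'')$ with $\gamma(\tau)=(R',1)$ for some $R'\in\mathbb R$. By (5.4),
$$w_1(\tau)=\frac N2\Psi(R')+O(1),\qquad w_2(\tau)=-\frac N2\Psi(R)+O(1).\tag{5.12}$$
Since $N\ge3$, we get $w_2(\tau)\le-\Psi(R)$.

*Step 4: the configuration has grown.* Let $\hat t\in(t',t'')$ be the time at which $g_1=g_2$. On $[t',\hat t]$ we have $\psi_1\ge\psi_2$ and $w_1>0$, so (5.2) gives
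$$\dot W\ge\big((N-2)\psi_2+2\psi_3\big)W.$$
Since $W(t')>0$, the sum $g_1+g_2$ increases on this interval, and it is at least $R$ at time $\hat t$. Set $\eta:=(N-2)(2^\beta-1)/8>0$. At time $\hat t$,
$$G_1(g)=G_2(g)\ge(N-2)\Psi(R/2)+\Psi(R)=\Big(\frac N2+4\eta+o(1)\Big)\Psi(R).$$
For large $R$, (5.10) and (5.12) then give
$$w_1(\hat t)\ge\Big(\frac N2+\eta\Big)\Psi(R),\qquad w_2(\hat t)\ge\Big(-\frac N2+\eta\Big)\Psi(R)>w_2(\tau).$$
As $w_2$ decreases, $\tau>\hat t$. Therefore $g_1(\tau)>g_2(\tau)>0$ and $w_1(\tau)\ge w_1(\hat t)$. Using (5.12) again, we find
$$W(\tau)\ge\eta\Psi(R)-C\ge1,\qquad\Psi(R')\ge\theta\,\Psi(R),\quad\text{where }\theta:=1+\frac\eta N.$$
By concavity, $\theta\Psi(R)\ge\Psi(\theta R)$. So $R'\ge\theta R$, and the state at time $\tau$ is $R'$-aimed. ∎

## 6 The non-flocking result

*Proof of Theorem 2.3.* Choose $R_0$ so large that Propositions 5.2 and 5.3 hold for all $R\ge R_0$, and that the state
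$$g=(1,R_0),\qquad w_1=w_2=\tfrac12R_0^{-2}$$
is $(R_0,L)$-loaded. Let $t_1:=T_{R_0}$. We prescribe this state at time $t_1$, and obtain the initial data by solving (5.1) backwards with $\alpha=1$.

Suppose that the state at time $t_{2n+1}$, or its mirror image, is $(R_n,L)$-loaded. Proposition 5.3 provides a time $t_{2n+2}$ and a number $R_{n+1}$. We set $t_{2n+3}:=t_{2n+2}+T_{R_{n+1}}$. By Proposition 5.2, the state at time $t_{2n+3}$, or its mirror image, is $(R_{n+1},L)$-loaded. By induction we obtain a weight function and a solution such that, for all $n\ge0$,
$$R_{n+1}\ge\theta R_n,\qquad t_{2n+1}-t_{2n}=T_{R_n},\qquad t_{2n+2}-t_{2n+1}\le Ch(R_n),$$
$$d_X(t_{2n+1})\ge R_n,\qquad d_V(t_{2n+2})\ge\Psi(R_n).\tag{6.1}$$
In particular, $t_n\to\infty$ and both diameters are unbounded.

It remains to estimate $B$. The function $h(R)R^{-\beta/2}$ is comparable to an increasing function for large $R$. Hence $h(R_k)\le C\theta^{-(n-k)\beta/2}h(R_n)$ for $k\le n$. For $t\in[t_{2n+1},t_{2n+3}]$ we deduce
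$$B(t)\le C\sum_{k=0}^nh(R_k)\le Ch(R_n),\qquad t\ge T_{R_n}.\tag{6.2}$$
If $\beta<1$, this reads $B(t)\le CR_n^\beta$ and $t\ge cR_n^{2\beta}$, so $B(t)\le C\sqrt t$. If $\beta=1$, it reads $B(t)\le CR_n/\ln R_n$ and $t\ge cR_n^2/\ln R_n$, so $B(t)\le C\sqrt{t/\ln t}$ for large $t$. ∎

*Proof of Corollary 2.4.* If $|\mathcal B|\le b$ and $b$ is large in terms of the initial data, then $\Lambda\le2b$. By (2.6), $d_V(t)<1$ for all $t\ge Cb^2$. This proves the upper bound.

For the lower bound, take the solution just constructed. Applying (2.5) at time $t_{2n+3}$, together with (6.1) and (6.2), gives $R_{n+1}\le CR_n$. By (2.5) we also have $B(t)\to\infty$, since $d_X$ is unbounded. Given a large $b$, let $n$ be the largest index with $B(t_{2n+2})\le b$. Then
$$b<B(t_{2n+4})\le CR_{n+1}^\beta\le CR_n^\beta.$$
Keep the weight function up to $t_{2n+2}$, and set $\alpha=1$ afterwards. For the new weight, $|\mathcal B|\le b$ and $d_V(t_{2n+2})\ge\Psi(R_n)\ge1$. Hence
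$$T^*(b)\ge t_{2n+2}\ge cR_n^{2\beta}\ge cb^2.\qquad∎$$
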